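# Time Sharing Is, up to a Constant Factor, the Best Computable Approximation for Classical-Quantum Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a degraded broadcast channel with a finite input alphabet and $K$ finite-dimensional quantum outputs. Time sharing attains the capacity region of such a channel to within a factor $K$. We prove that there is a universal constant $c>0$ such that, for every $K\ge2$, no algorithm approximates the region within any factor below $1+c(K-1)$. The alphabet size and the dimensions are part of the input. The result holds even when the outputs are products of pure qubit states and the degrading maps discard qubits. The proof is a reduction from linear system games, whose undecidability is the recent theorem $\mathrm{LIN\text{-}MIP}^*=\mathrm{RE}$. Its analytic core is a formula for the entropy of a mixture of weak coherent states. The formula holds under a stability condition, uniformly in the number of modes, and is derived from reverse hypercontractivity.

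## 1. Introduction

In a broadcast channel, a model due to Cover [1], one sender transmits independent messages to $K$ receivers. The simplest strategy is *time sharing*, which serves one receiver at a time. If $C_j$ is the capacity of the channel to receiver $j$ alone, time sharing achieves all rates with $\sum_jR_j/C_j\le1$. No strategy achieves $R_j>C_j$. Hence time sharing determines the capacity region up to a factor $K$.

The channel is *degraded* if each receiver's output can be simulated from that of the preceding receiver. For classical degraded channels, Bergmans [2] and Gallager [3] showed that superposition coding is optimal. The capacity region is described by
$$R_j\le I(U_j;B_j|U_{j+1}\cdots U_K),\qquad j=1,\dots,K,\tag{1}$$
where $B_j$ is the $j$th output, $U_1$ is the input, and $U_2,\dots,U_K$ are auxiliary variables of bounded cardinality. In particular, the region is computable.

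Here we consider *classical-quantum degraded broadcast channels* (c-q DBCs), whose input is classical and whose outputs are quantum. For two receivers, Yard, Hayden and Devetak [4] showed that (1) is achievable, and gave an outer bound of the same form with a quantum auxiliary system. Cheng, Datta and Rouzé [5] proved an exponential strong converse for that outer bound. The capacity region is known when the stronger receiver's states commute [4]. Among channels with quantum inputs, it is known for Hadamard broadcast channels [6] and for the pure-loss bosonic broadcast channel [7].

Several capacities have recently been shown to be uncomputable; see [8, 9] and the references in [9]. The work closest to ours is that of Xiao [8], who showed that the quantum capacity cannot be approximated to within one qubit. His proof encodes the subgroup tests of [10] in the entropy difference of two c-q channels, which do not form a degraded pair. An additive gap of this kind can be inflated by taking tensor powers, so it does not exclude approximation within one percent. It is therefore natural to ask whether some computable bound, such as a multi-letter version of (1), captures the capacity region of a c-q DBC up to a small factor.

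We show that none does. Up to a universal constant, the factor $K$ given by time sharing is the best that any algorithm can guarantee.

**Organization of the paper:** Section 2 contains the definitions and the results that we quote, and Section 3 summarizes our results. Section 4 proves the entropy formula. Section 5 uses it to construct the signal of one receiver, and Section 6 assembles the broadcast channel.

## 2. Notations and Definitions

Logarithms are natural. We write $H$, $I$ and $D$ for the von Neumann entropy, mutual information and relative entropy, and $h_2$ for the binary entropy. The Euclidean norm is $|\cdot|$, the Hilbert–Schmidt norm is $\|\cdot\|$, and $\odot$ is the coordinatewise product. The symbols $g,g_1,g_2$ denote standard Gaussian vectors, independent of everything else.

The entropy of a mixture of pure states is the Holevo information of the ensemble. If the states are products, this entropy therefore cannot increase when a tensor factor is discarded.

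We use two known inequalities. The first follows from the Araki–Lieb–Thirring inequality and the Lie–Trotter formula. The second is a case of Gaussian reverse hypercontractivity.

**Lemma 1** ([11]). *For positive definite matrices $A$ and $B$, $\operatorname{Tr}\exp(2\log A+2\log B)\le\operatorname{Tr}(AB)^2$.*

**Lemma 2** (Borell [12]). *For every positive function $h$,*
$$2\log\mathbb E\,h(g)\le\mathbb E_{g_1}\log\mathbb E_{g_2}\,h\big((g_1+g_2)/\sqrt2\big)^2 .$$

### 2.1. Classical-quantum broadcast channels

A c-q broadcast channel is a map $\mathscr W:x\mapsto\rho^x_{B_1\cdots B_K}$ from a finite alphabet to finite-dimensional states. It is a c-q DBC if there are quantum channels $\mathcal N_j$ with $\rho^x_{B_{j+1}}=\mathcal N_j(\rho^x_{B_j})$ for all $x$. It is *rational* if all matrix entries are rational.

A code of blocklength $n$ encodes independent uniform messages $M_1,\dots,M_K$ of rates $R_1,\dots,R_K$ into a string $X^n$. Receiver $j$ measures $B_j^n$ to guess $M_j$. The capacity region $\mathcal C_{\mathscr W}$ is the closure of the set of rates attainable with vanishing average error. Put $C_j=\max_{p_X}I(X;B_j)$. When all $C_j$ are positive, the *gain over time sharing* is
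$$\operatorname{gain}(\mathscr W):=\max_{R\in\mathcal C_{\mathscr W}}\sum_{j=1}^K\frac{R_j}{C_j}\in[1,K].$$

**Lemma 3** (Second-order Fano-type inequality [5, Theorem 3]). *If a code has maximal error $p_{\max}<1$ and $\theta=-\frac1n\log(1-p_{\max})$, then for every $j$,*
$$R_j\le\tfrac1nI(M_j;B_j^n)+2\sqrt{\theta\dim B_j}+\theta .$$

### 2.2. Linear system games

A *system* $\mathcal E$ is a finite list of linear equations over $\mathbb F_2$, each in three variables. Equations may be repeated. In the associated game, one player receives a uniform equation and returns a satisfying assignment. The other receives a uniform variable of that equation and returns a bit. They win if their answers agree. Let $\omega^*(\mathcal E)$ be the supremum of the winning probability over finite-dimensional entangled strategies. We call $\mathcal E$ *perfect* if some such strategy wins with certainty.

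**Theorem 4** ($\mathrm{LIN\text{-}MIP}^*=\mathrm{RE}$ [13], strengthening [14]). *There is an algorithm which maps a Turing machine to a system $\mathcal E$ such that $\mathcal E$ is perfect if the machine halts, and $\omega^*(\mathcal E)\le0.9135$ otherwise.*

These are projection games, so the parallel repetition theorem of Dinur, Steurer and Vidick applies.

**Theorem 5** ([15]). *For every $\omega_0<1$ there is a rational $\kappa\in(0,1]$ such that, whenever $\omega^*(\mathcal E)\le\omega_0$, the $t$-fold parallel repetition has entangled value at most $2^{-\kappa t}$ for all $t$.*

We fix $\omega_0$ and $\kappa$ from now on. In the repeated game, a *question* is a $t$-tuple $Q$ of equations, and $\mathcal Q$ is the set of questions. The second player receives a tuple $T$ containing one variable from each equation of $Q$. We write $T\in Q$; there are $3^t$ such tuples.

The answers to $Q$ form an affine space $\mathcal A_Q$ of dimension $2t$. Let $G_Q$ be the additive group of affine functions $\mathcal A_Q\to\mathbb F_2$. It has order $G:=2^{2t+1}$ and contains the constant function $\mathbf 1$. For $T\in Q$ and $h\in\mathbb F_2^t$, let $f_{T,h}\in G_Q$ be the function $a\mapsto h\cdot a|_T$.

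**Lemma 6.** *(a) If $\mathcal E$ is perfect, there are a finite group $\Gamma$, an involution $J\ne1$ in $\Gamma$, and homomorphisms $\vartheta_Q:G_Q\to\Gamma$ such that $\vartheta_Q(\mathbf 1)=J$ and $\vartheta_Q(f_{T,h})$ is the same for all $Q\ni T$.*

*(b) Suppose that $\omega^*(\mathcal E)\le\omega_0$. Let $A_Q^a\ge0$ be $n\times n$ matrices with $\sum_{a\in\mathcal A_Q}A_Q^a\le\mathbb I$, and put $A_Q(f)=\sum_a(-1)^{f(a)}A_Q^a$. For $T$ distributed as in the game and $h$ uniform,*
$$\mathbb E_{T,h}\big\|\mathbb E_{Q\ni T}A_Q(f_{T,h})\big\|^2\le n2^{-\kappa t}.$$

*Proof.* (a) By Cleve and Mittal [16], the variables can be assigned finite-dimensional unitary involutions which commute within each equation and satisfy it multiplicatively. Place $t$ copies of them on $t$ tensor factors. This gives representations of all the $G_Q$ which send $\mathbf 1$ to $-\mathbb I$ and agree on each $f_{T,h}$. Their images generate a finitely generated linear group, which is residually finite [17]. Let $\Gamma$ be a finite quotient in which $-\mathbb I$ survives.

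(b) Put $B_T^{a'}=\mathbb E_{Q\ni T}\sum_{a:\,a|_T=a'}A_Q^a$. By Parseval's identity the left-hand side equals
$$\mathbb E_T\sum_{a'}\operatorname{Tr}(B_T^{a'})^2=\mathbb E_{Q,T}\sum_a\operatorname{Tr}A_Q^aB_T^{a|_T}.$$
Complete both families to measurements, transpose the second, and use a maximally entangled state. This strategy wins with probability at least $1/n$ times the last expression. Theorem 5 gives the claim. ∎

## 3. Main Results

There is a universal constant $c>0$ for which the following hold.

**Result 1 [Gap theorem, Theorem 10 with Theorem 4].** From a Turing machine, an integer $K\ge2$ and a rational $\varepsilon\in(0,1)$, one can compute a rational c-q DBC with $K$ receivers and the following properties.

- If the machine halts, then $\big((1-\varepsilon)C_1,cC_2,\dots,cC_K\big)\in\mathcal C_{\mathscr W}$.
- If it does not, then every achievable tuple satisfies $\sum_jR_j/C_j\le1+\varepsilon$. Beyond this bound, the maximal error tends to one exponentially (Corollary 12).

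**Result 2 [Inapproximability, Corollary 11].** For each $K\ge2$, no algorithm approximates the capacity regions of all rational $K$-receiver c-q DBCs within a factor below $1+c(K-1)$. Time sharing gives an algorithm for every factor above $K$.

Our constant $c$ is small. We do not know whether it can be taken close to $1$.

**Proof Ingredients:** A random sign, encoded in a pure signal of small intensity $\delta$, produces entropy about $\delta\log(1/\delta)$. If $m$ signals carry the same sign, the entropy per signal drops to about $\delta\log(1/(m\delta))$. When $m$ is a power of $1/\delta$, a constant fraction of the interference disappears. We build signals for which such repetition is compatible with serving the stronger receivers if $\mathcal E$ is perfect, and incompatible with it if $\omega^*(\mathcal E)\le\omega_0$.

The main difficulty is to show that no other correlation, at any blocklength, reduces the interference. This is done by Theorem 7, which expresses the entropy of a weak signal through its covariance matrix.

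## 4. The Entropy of Weak Signals

Let $|z\rangle$, $z\in\mathbb R^q$, be unit vectors with $\langle z|z'\rangle=e^{-|z-z'|^2/2}$, for example coherent states. For a finitely supported random vector $v\in\mathbb R^q$, put
$$H_\delta(v):=H\big(\mathbb E\,|\sqrt\delta v\rangle\langle\sqrt\delta v|\big).$$
This depends on the states only through their inner products. For $v\in\{\pm1\}^q$ we may therefore use the qubit states
$$\bigotimes_{k=1}^q\big(\sqrt{1-p_\delta}\,|0\rangle+v_k\sqrt{p_\delta}\,|1\rangle\big),\qquad p_\delta:=\tfrac12(1-e^{-2\delta}).\tag{2}$$

We call $v$ *$s$-stable* if the observation $O=\sqrt s\,v+g$ satisfies
$$\operatorname{Var}\mathbb E[h(O)\,|\,v]\le\tfrac12\operatorname{Var}h(O)\tag{3}$$
for all square-integrable $h$. Stability is preserved by translations, rotations and orthogonal projections. Let $\zeta(x)=x\log(e/x)$.

**Theorem 7** (Entropy of weak signals). *There are absolute constants $\delta_0,C_0>0$ such that, if $0<\delta\le\delta_0$ and $v\in\mathbb R^q$ is finitely supported and $\delta^{1/10}$-stable with covariance matrix $V$, then*
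$$\big|H_\delta(v)-\operatorname{Tr}\zeta(\delta V)\big|\le C_0\,\delta^{21/20}q .$$

*Remark 4.1.* Some hypothesis is needed. A uniform codeword of a biorthogonal code has $V=\mathbb I$ and entropy at most $\log 2q$. However, every $v$ becomes $s$-stable after conditioning on a variable $Z$ with $I(Z;v)\le s\,\mathbb E|v|^2$. This follows from Step 1 of Section 5.3, keeping only the first term of $\Psi$.

*Remark 4.2.* Decompositions of this kind are in the spirit of Austin [18] and Eldan [19]. Step 3 below is related to Fathi's use of Poincaré inequalities in Gaussian approximation [20].

*Proof of Theorem 7.* Put $s=\delta^{1/10}$. We may assume that $v$ is centred and that $V$ is diagonal and invertible. Taking $h$ linear in (3) gives $V\le\mathbb I/s$. Let $P$ be the law of $z=\sqrt\delta v$, let $\rho=\mathbb E_P|z\rangle\langle z|$, and let $\gamma$ be the centred Gaussian law with covariance $\delta V$.

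*Step 1: a Gaussian reference state.* Consider one coordinate, of variance $\lambda\le\delta^{9/10}$, and write $\gamma(z)$ for its Gaussian density. For the Hermite functions $\psi_k$ and $0<\tau<1$, Mehler's formula reads
$$M_\tau(x,y):=\sum_k\tau^k\psi_k(x)\psi_k(y)=\frac{1}{\sqrt{\pi(1-\tau^2)}}\exp\Big(-\frac{(1+\tau^2)(x^2+y^2)-4\tau xy}{2(1-\tau^2)}\Big).$$
Define $\tau$ and $a$ by $\lambda=\tau/(1-\tau)^2$ and $a^2=(1-\tau^2)/(2\tau)$, and set
$$|z\rangle=\sum_k\sqrt{(1-\tau)\tau^ka/\gamma(z)}\;\psi_k(az)\,|k\rangle .$$
Then $\sigma:=\mathbb E_\gamma|z\rangle\langle z|=\sum_k(1-\tau)\tau^k|k\rangle\langle k|$, and for $\theta<1$,
$$\langle z|\sigma^{-\theta}|z'\rangle=\frac{(1-\tau)^{1-\theta}\,a\,M_{\tau^{1-\theta}}(az,az')}{\sqrt{\gamma(z)\gamma(z')}}.\tag{4}$$
We use (4) in three ways.

- At $\theta=0$ it gives $\langle z|z'\rangle=e^{-(z-z')^2/2}$, as required.
- Differentiation at $\theta=0$ shows that $\langle z|\log\sigma|z\rangle$ is an affine function of $z^2$.
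- At $\theta=\frac12$, put $k(z,z')=\langle z|\sigma^{-1/2}|z'\rangle^2$. Then $k(z,z')\gamma(z)\gamma(z')$ is the bivariate Gaussian density with marginals $\gamma$ and correlation $\varrho=2\sqrt\tau/(1+\tau)\le2\sqrt\lambda$.

The spectrum of $\sigma$ is geometric with mean $\nu$, where $\nu(\nu+1)=\lambda$. Hence $H(\sigma)=(1+\nu)\log(1+\nu)-\nu\log\nu$ differs from $\zeta(\lambda)$ by at most $\lambda^2\log(e/\lambda)$.

Now take tensor products over the coordinates, keeping the symbols $\sigma$ and $k$. Since $P$ and $\gamma$ have the same second moments, $-\operatorname{Tr}\rho\log\sigma=H(\sigma)$. Therefore
$$H_\delta(v)=\operatorname{Tr}\zeta(\delta V)-D(\rho\|\sigma)+O(\delta^{3/2}q).\tag{5}$$
This proves the upper bound.

For the lower bound, discard the coordinates with $V_{jj}<s$. This preserves stability, does not increase $H_\delta$, and lowers $\operatorname{Tr}\zeta(\delta V)$ by at most $q\zeta(\delta s)=O(\delta^{21/20}q)$. It remains to bound $D(\rho\|\sigma)$ when $s\le V_{jj}\le1/s$ for all $j$.

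*Step 2: comparison with a classical channel.* We claim that, with $s'=5\sqrt{\delta/s}$,
$$D(\rho\|\sigma)\le D\big(\operatorname{law}(\sqrt{s'}v+g)\,\big\|\,N(0,\mathbb I+s'V)\big).\tag{6}$$

Let $P'$ be a law with the same support as $P$, and let $\omega=\mathbb E_{P'}|z\rangle\langle z|$. Let $\Theta$ be the compression of $\sigma^{-1/2}$ to the common support of $\rho$ and $\omega$; it is finite by (4). The operator Jensen inequality, applied to bounded truncations of $\sigma^{-1/2}$, gives $-\operatorname{Tr}\rho\log\sigma\le2\operatorname{Tr}\rho\log\Theta$. By the Gibbs variational principle and Lemma 1,
$$D(\rho\|\sigma)-2D(\rho\|\omega)\le H(\rho)+\operatorname{Tr}\rho(2\log\omega+2\log\Theta)\le\log\operatorname{Tr}(\omega\Theta)^2 .$$
Data processing now yields
$$D(\rho\|\sigma)\le2D(P\|P')+\log\mathbb E_{P'\otimes P'}k .$$
Choose $P'$ to minimize the right-hand side. The minimum is interior, and the first-order condition is
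$$\frac{P(z)}{P'(z)}=\frac{\mathbb E_{z'\sim P'}k(z,z')}{\mathbb E_{P'\otimes P'}k}.$$
Substituting gives
$$D(\rho\|\sigma)\le2\,\mathbb E_{z\sim P}\log\mathbb E_{z'\sim P'}k(z,z')-\log\mathbb E_{P'\otimes P'}k.\tag{7}$$

Pass to the coordinates $\xi_j=v_j/\sqrt{V_{jj}}$, in which $\gamma$ is standard, and read products with $\varrho=(\varrho_j)$ coordinatewise. Let $h$ be the density, relative to $\gamma$, of $\sqrt\varrho\,\xi'+\sqrt{1-\varrho}\,g$ with $\xi'\sim P'$. Two Ornstein–Uhlenbeck steps of correlation $\sqrt\varrho$ compose to one of correlation $\varrho$, so
$$\mathbb E_{\xi'\sim P'}k(\xi,\xi')=\mathbb E_gh(\sqrt\varrho\,\xi+\sqrt{1-\varrho}\,g),\qquad\mathbb E_{P'\otimes P'}k=\mathbb E_\gamma h^2 .$$
Split the noise in two by putting
$$y=\sqrt\varrho\,\xi+\sqrt{(1-\varrho)/2}\;g_1,\qquad F(y)=\mathbb E_{g_2}h\big(y+\sqrt{(1-\varrho)/2}\;g_2\big)^2 .$$
Let $P_y$ and $\gamma_y$ be the laws of $y$ when $\xi$ has law $P$ and $\gamma$, respectively. Lemma 2, applied for each fixed $\xi$, bounds the first term of (7) by $\mathbb E_{P_y}\log F$. Also $\mathbb E_\gamma h^2=\mathbb E_{\gamma_y}F$. By the Donsker–Varadhan inequality, $D(\rho\|\sigma)\le D(P_y\|\gamma_y)$.

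After rescaling, $y_j$ is an observation $\sqrt{s_j}\,v_j+g_j$ with
$$s_j=\frac{2\varrho_j}{(1-\varrho_j)V_{jj}}\le5\sqrt{\delta/V_{jj}}\le s' .$$
Data processing gives (6).

*Step 3: the classical divergence is of third order.* Given $v$, the observation $O$ is Gaussian. The Gaussian Poincaré inequality, the law of total variance and (3) therefore give $\operatorname{Var}h(O)\le2\,\mathbb E|\nabla h(O)|^2$. Thus $u=\sqrt{s'/(s-s')}\,O$ satisfies
$$\operatorname{Var}h(u)\le\epsilon\,\mathbb E|\nabla h(u)|^2,\qquad\epsilon:=\frac{2s'}{s-s'}=O(\delta^{7/20}).\tag{8}$$
In particular, its covariance $V_u$ is at most $\epsilon\mathbb I\le\mathbb I$.

From now on let $y=u+g_1$, which is distributed as a multiple of $\sqrt{s'}v+g$. Define
$$e(y)=\mathbb E[u|y]-V_u(\mathbb I+V_u)^{-1}y,\qquad\mathcal J=\mathbb E|e(y)|^2 .$$
The function $e$ is the gradient of the log-density of $y$ relative to $N(0,\mathbb I+V_u)$. By the Gaussian logarithmic Sobolev inequality, the right-hand side of (6) is at most $\mathcal J$. Moreover,
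$$\mathbb E\,e=0,\qquad\mathbb E\,ey^{\mathsf T}=0,\qquad\mathbb E\langle e,u\rangle=\mathcal J .$$

Put $\bar e(u)=\mathbb E_{g_1}e(u+g_1)$ and $B=\mathbb E\nabla\bar e(u)$. Gaussian integration by parts gives $B=\mathbb E\,eg_1^{\mathsf T}=-\mathbb E\,eu^{\mathsf T}$, so $\|B\|^2\le\epsilon\mathcal J$. It also gives $\nabla^2\bar e=\mathbb E_{g_1}[e\otimes(g_1g_1^{\mathsf T}-\mathbb I)]$, so $\mathbb E\|\nabla^2\bar e\|^2\le2\mathcal J$ by Bessel's inequality.

The function $\bar e(u)-Bu$ and its gradient both have mean zero. Applying (8) twice, we find $\mathbb E|\bar e(u)-Bu|^2\le2\epsilon^2\mathcal J$. Consequently
$$\mathcal J=\operatorname{Tr}BV_u+\mathbb E\langle\bar e(u)-Bu,u\rangle\le(1+\sqrt2)\,\epsilon^{3/2}\sqrt{q\mathcal J}.$$
Hence $\mathcal J\le6\epsilon^3q=O(\delta^{21/20}q)$. Together with (5) and (6), this proves the theorem. ∎

## 5. A Signal that Tests a Linear System

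The next theorem attaches a new, much weaker signal to a channel with input alphabet $\mathcal Y$. If $\mathcal E$ is perfect, the new signal can be used at a constant fraction of its capacity, whatever is sent through the old channel. If $\omega^*(\mathcal E)\le\omega_0$, using a fraction of the old channel jams essentially the same fraction of the new signal. Put $c:=\kappa/1100$.

**Theorem 8.** *Given a system $\mathcal E$, a finite alphabet $\mathcal Y$ with $|\mathcal Y|\ge2$ and a rational $\varepsilon\in(0,1)$, one can compute a finite alphabet $\mathcal X$, a surjection $y:\mathcal X\to\mathcal Y^{n_0}$, and a rational c-q channel from $\mathcal X$ to a system $S$. Its outputs are products of pure qubit states, its capacity $\chi$ satisfies $0<\chi\le\varepsilon n_0$, and the following hold.*

*(a) Suppose that $\mathcal E$ is perfect. There is $n_1$ such that, for every multiple $n$ of $n_1$ and every random $Y\in\mathcal Y^{nn_0}$, there are a variable $U$ independent of $Y$ and a function $X^n$ of $(Y,U)$ with*
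$$y(X^n)=Y,\qquad I(U;S^n)\ge2cn\chi .$$

*(b) Suppose that $\omega^*(\mathcal E)\le\omega_0$. For every $n$ and every random $X^n$, there is a finite-valued variable $Z$ with*
$$I(Z;X^n)\le\varepsilon nn_0,\qquad H(S^n|Z)\ge n\chi\,(\mathbb E\,\pi_Z-\varepsilon).$$
*Here $\pi_z$ is the fraction of the $nn_0$ symbols of $y(X^n)$ that are not deterministic given $Z=z$.*

*Remark 5.1.* As in Xiao [8], channel uses serve as the points of a finite group action, and each input letter lists the identifiers of its supposed neighbours. The windows below are the degree reduction of Moshkovitz and Raz [21]. The signals are coherent-state fingerprints in the sense of [22].

### 5.1. Construction

Fix a rational $\eta>0$ with $\eta\log|\mathcal Y|\le\varepsilon/2$, and let $L=\lceil2/\eta\rceil$. For a large integer $t$, put
$$m=\lfloor2^{\kappa t}\rfloor,\quad r=2^{8t},\quad\ell=2^{13t},\quad d=\ell^4,\quad\delta=\operatorname{artanh}(d^{-10}).$$
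Asymptotic notation refers to $t\to\infty$. All estimates below are uniform in $n$ and in the input law, and are effective in $\mathcal E$, $\mathcal Y$ and $\varepsilon$. A sufficiently large $t$ can therefore be computed.

*Windows.* For each $T$, number the questions $Q\ni T$ by a cyclic group, whose order is $2^{O(t)}$. Choose $m^2$ elements $j_1,\dots,j_{m^2}$ of this group on which every nontrivial character has average of modulus at most $m^{-1/2}$. They exist by Hoeffding's inequality and a union bound.

A *window* is a pair $F=(T,Q_0)$ with $T\in Q_0$. Its members are the questions $Q_0+j_1,\dots,Q_0+j_{m^2}$, counted with multiplicity. A uniform member of a uniform window is a uniform question. By Parseval's identity, for every $T$ and all matrices $A_Q$,
$$\mathbb E_{Q_0\ni T}\big\|\mathbb E_{Q\in F}A_Q\big\|^2\le\big\|\mathbb E_{Q\ni T}A_Q\big\|^2+\frac1m\,\mathbb E_{Q\ni T}\|A_Q\|^2.\tag{9}$$

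*Ports.* Identify $\mathbb F_2^t$ with the field $\mathbb F_{2^t}$ and fix a subset $\Lambda$ of size $m$. A *port* is a triple $(F,\beta,\alpha)$, where $F$ is a window, $\beta\in\mathbb F_{2^t}$ and $\alpha\in\Lambda$.

*Inputs.* A *view* for $Q$ is a map $w:G_Q\to\mathcal Y^r\times\mathbb F_2$ whose last bit changes when $\mathbf 1$ is added to the argument. Its *identifier* is the $\mathcal Y^r$-component of $w(0)$. The group $G_Q$ acts on views by $(f\cdot w)(f')=w(f+f')$, and $\mathbf 1\cdot w\ne w$ for every view.

A *mask* is one of the $2d$ sign vectors $\big((-1)^{f(k)}\big)_k$, where $k$ ranges over $\mathbb F_2^{\log_2d}$ and $f$ is affine.

An input $x\in\mathcal X$ consists of a view $w_Q$ for every question and a mask for every port. The map $y$ lists the identifiers of the views, so $n_0=r|\mathcal Q|$.

*Outputs.* The *label* of the port $(F,\beta,\alpha)$, where $F=(T,Q_0)$, is
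$$\lambda=\big(F,\ \beta,\ (f_{T,\beta\alpha}\cdot w_Q)_{Q\in F}\big).$$
The logarithm of the number of label–mask pairs is $O(m^2Gr)=O(2^{12t})$, which is at most $\ell$ for large $t$. The following lemma is proved in Appendix A.

**Lemma 9.** *One can compute a map $\varphi$ from labels to $\{\pm1\}^d$ such that $v(\lambda,\mu):=\mu\odot\varphi(\lambda)$ has the following property. Let $b=(\lambda,\mu)$ and $b'=(\lambda',\mu')$ be jointly distributed label–mask pairs, and suppose that neither label takes any value with probability above $d^{-6}$. Put $I=I(b;b')$ and $p=\Pr[\lambda=\lambda']$. Then $|\mathbb E\,v(b)|^2\le82\ell$, and*
$$\|\operatorname{Cov}(v(b),v(b'))\|^2\le30000\,\ell^2I+4d\,(p+d^{-6})\min\{1,I\}.$$

A port with label $\lambda$ and mask $\mu$ emits the $d$ qubits (2) with sign vector $v(\lambda,\mu)$. The system $S$ consists of the qubits of all ports. Each qubit is proportional to $d^5|0\rangle\pm|1\rangle$, so the channel is rational.

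A block of $n$ letters has $N=n|\mathcal Q|6^tm$ ports, and $N=o(nn_0)$. By subadditivity,
$$n\chi\le Nd\,h_2(p_\delta)=(1+o(1))\,Nd\,\delta\log(1/\delta).\tag{10}$$
Thus $\chi\le\varepsilon n_0$. Different masks give different states, so $\chi>0$.

### 5.2. Proof of Theorem 8(a)

Take $\Gamma$, $J$ and $\vartheta_Q$ from Lemma 6(a), and let $n_1=|\Gamma|$. Fix $\varsigma:\Gamma\to\mathbb F_2$ with $\varsigma(\gamma J)=\varsigma(\gamma)+1$.

Index each group of $n_1$ consecutive letters by $\Gamma$. Let $y_Q(\gamma)$ be the identifier which $Y$ prescribes for letter $\gamma$ and question $Q$. Use the views
$$w_{\gamma,Q}(f)=\big(y_Q(\gamma\vartheta_Q(f)),\ \varsigma(\gamma\vartheta_Q(f))\big).$$
Let $U$ consist of independent uniform masks.

We have $f\cdot w_{\gamma,Q}=w_{\gamma\vartheta_Q(f),Q}$. Hence the label of the port $(F,\beta,\alpha)$ of letter $\gamma$ depends only on $F$, $\beta$ and $\gamma\vartheta_Q(f_{T,\beta\alpha})$, and the last element does not depend on $Q$. The ports therefore split into fixed sets of size $m$ with equal labels. Given $U$, the $k$th qubits of such a set are jointly in one of two states, whose overlap is $e^{-2m\delta}$. By subadditivity,
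$$H(S^n|U)\le\frac{Nd}m\,h_2(p_{m\delta})=Nd\,\delta\Big(\log\frac1{m\delta}+O(1)\Big).$$

Given $Y$, the ports are independent. Index the basis states of one port by subsets $A\subseteq\mathbb F_2^{\log_2d}$. Averaging over the mask removes exactly the coherences between different values of $(|A|\bmod2,\ \sum_{k\in A}k)$. The entropy of the port is thus the entropy of this pair when each $k$ lies in $A$ independently with probability $p_\delta$.

The size of $A$ is odd with probability $p_{d\delta}$, and the sum is then uniform by translation symmetry. Consequently
$$H(S^n)\ge H(S^n|Y)\ge Np_{d\delta}\log\frac d{p_{d\delta}}\ge Nd\,\delta\Big(\log\frac1\delta-O(1)\Big).$$
Subtracting gives $I(U;S^n)\ge Nd\,\delta(\log m-O(1))$. Since $\log m/\log(1/\delta)\to\kappa/520>2c$, part (a) follows from (10). ∎

### 5.3. Proof of Theorem 8(b)

A *piece* is a pair $(i,Q)$ with $1\le i\le n$. It carries the view $w_{i,Q}$ and its identifier. Under a given input law, a piece is *free* if its identifier is not deterministic.

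For each of the $N$ ports $u$, let $b_u=(\lambda_u,\mu_u)$ be its label and mask. Let $v\in\{\pm1\}^{Nd}$ be the vector of all signs, and put $O=\delta^{1/20}v+g$.

*Step 1: choice of $Z$.* For a law $P$ on $\mathcal X^n$, define
$$\Psi(P)=2I(X^n;O)+\frac1\ell\sum_uH(b_u)+\eta r\log|\mathcal Y|\cdot\#\{\text{free pieces}\}.$$
This function is nonnegative, bounded and lower semicontinuous. By Carathéodory's theorem and compactness, some finite-valued $Z$ minimizes $I(Z;X^n)+\mathbb E\,\Psi(P_{X^n|Z})$. Comparison with a constant $Z$ gives
$$I(Z;X^n)\le\delta^{1/10}dN+N+\tfrac\varepsilon2nn_0\le\varepsilon nn_0 .$$

Fix a value $z$ of positive probability, and work under $P=P_{X^n|Z=z}$ for the rest of the proof. No refinement of $Z$ improves the minimum. So, for every finite-valued $A$ generated from $X^n$,
$$2I(A;O)+\frac1\ell\sum_uI(A;b_u)+\eta r\log|\mathcal Y|\cdot\mathbb E\,k_A\le I(A;X^n),\tag{11}$$
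where $k_A$ counts the free pieces whose identifiers become deterministic given the value of $A$. All three terms on the left are nonnegative. We draw one conclusion from each.

(i) *The vector $v$ is $\delta^{1/10}$-stable.* For a centred function $f$, let $\Pr[A=\pm1|v]=(1\pm\theta f(v))/2$. Expanding $2I(A;O)\le I(A;v)$ to second order in $\theta$ gives $\mathbb E\big(\mathbb E[f|O]\big)^2\le\frac12\mathbb Ef^2$. This is the adjoint form of (3).

(ii) *For every port $u$, $\sum_{u'}I(b_u;b_{u'})\le\ell^2$.* Take $A=b_u$.

(iii) *Any $k$ distinct free pieces have prescribed identifiers with probability at most $|\mathcal Y|^{-\eta rk}$.* Suppose that this event has probability $p>0$. Let $A$ indicate that it occurs and that an independent coin of bias $\theta$ lands heads. Then $\mathbb E\,k_A\ge\theta pk$, while
$$I(A;X^n)=h_2(\theta p)-ph_2(\theta)=\theta p\log(1/p)+O(\theta^2).$$
Let $\theta\to0$ in (11). This property is the blockwise density used in [23].

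*Step 2: the covariance matrix.* Call a port $(F,\beta,\alpha)$ of letter $i$ *live* if $(i,Q)$ is free for at least an $\varepsilon/2$ fraction of the members $Q\in F$. At least a $\pi_z$ fraction of all pieces are free. By averaging, the number $N'$ of live ports satisfies
$$N'\ge(\pi_z-\varepsilon/2)N.\tag{12}$$
The label of a live port determines the identifier of a free piece. By (iii), each of its values has probability at most $2^{-\eta r}\le d^{-6}$, so Lemma 9 applies.

For live ports put $p_{uu'}=\Pr[\lambda_u=\lambda_{u'}]$. Call a pair of distinct live ports *strong* if $p_{uu'}\ge\ell^{-2}$. Relative entropy dominates squared Hellinger distance, so a strong pair has
$$I(b_u;b_{u'})\ge(\ell^{-1}-d^{-3})^2\ge\frac1{4\ell^2}.$$
By (ii), each port has at most $4d$ strong partners.

Let $V$ be the covariance matrix of the signs of the live ports. Sum the bounds of Lemma 9, using (ii) and $d=\ell^4$. This gives
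$$\operatorname{Tr}V\ge N'(d-82\ell),\qquad\operatorname{Tr}V^2=O(d)\Big(N+\sum_{(u,u')\text{ strong}}p_{uu'}\Big).\tag{13}$$
Steps 3 and 4 show that the last sum is $O(N)$.

*Step 3: localizing coincidences.* Form a graph on the ports and pieces. Join the two ports of each strong pair, and join each port $(F,\beta,\alpha)$ of letter $i$ to the pieces $(i,Q)$ with $Q\in F$. This graph depends only on $P$ and has degree at most $5d$. Put
$$r_1=Lm^3G,\qquad r_2=(r_1+1)LG+1=O(2^{7t}).$$

Now sample $X^n$. Call a port *bad* if some $L+1$ free pieces within distance $r_2$ of it have the same identifier. By (iii) and a union bound,
$$\Pr[u\text{ is bad}]\le(5d)^{(r_2+1)(L+1)}\,|\mathcal Y|^{r-\eta r(L+1)}\le e^{O(t2^{7t})}2^{-r}\le1/d.\tag{14}$$

Among the live ports that are not bad, keep the edges of strong pairs whose labels are equal in this sample. Call the connected components *classes*.

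Every class has at most $r_1$ ports. Otherwise, take a connected set of $r_1+1$ of them and choose an adjacent free piece for each. These ports share $F$ and $\beta$, so each piece is chosen at most $m$ times. We obtain more than $Lm^2G$ distinct pieces. Their identifiers all occur in the common label, which contains at most $m^2G$ elements of $\mathcal Y^r$. So $L+1$ of the identifiers coincide, and the ports are bad, a contradiction.

Link two free pieces with the same question if they are adjacent to ports of a common class. Call the resulting components *clusters*. Linked pieces are at distance at most $r_1+1$, and their views lie in the same $G_Q$-orbit. In particular, at most $G$ identifiers occur in a cluster.

A connected set of $LG+1$ pieces of a cluster would lie within distance $r_2$ of a port that is not bad, and would contain $L+1$ equal identifiers. Hence every cluster with more than one piece has at most $LG$ pieces, and lies within distance $r_2$ of such a port. We conclude that
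$$\text{no }L+1\text{ pieces of a cluster have the same identifier.}\tag{15}$$

*Step 4: large classes would give a good strategy.* Keep the sample fixed. For a free piece $(i,Q)$ with view $w$ and cluster $\mathcal K$, define the unit vector
$$\psi_{i,Q}=|\mathcal K\rangle\otimes\frac{|w\rangle-|\mathbf 1\cdot w\rangle}{\sqrt2},$$
where clusters and views index orthonormal bases. For all other pieces put $\psi_{i,Q}=0$. For fixed $Q$, any two of these vectors are orthogonal or equal up to sign. By (15), their Gram matrix is at most $2L\,\mathbb I$.

The group $G_Q$ acts on the second tensor factor. The vectors lie in the subspace on which $\mathbf 1$ acts as $-1$. This subspace is the sum of the eigenspaces of the characters $f\mapsto(-1)^{f(a)}$, $a\in\mathcal A_Q$. Let $\Pi_a$ be the corresponding projections, and put
$$(A_Q^a)_{ii'}=\frac1{2L}\langle\psi_{i,Q},\Pi_a\psi_{i',Q}\rangle .$$
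These matrices satisfy the hypothesis of Lemma 6(b). Moreover, $2L\,A_Q(f)_{ii'}=\langle\psi_{i,Q},f\cdot\psi_{i',Q}\rangle$ and $\|A_Q(f)\|^2\le n$.

Consider two ports of one class, possibly equal: $u=(F,\beta,\alpha)$ of letter $i$, and $u'=(F,\beta,\alpha')$ of letter $i'$. Let $\phi(u,u')$ be the fraction of members $Q\in F$ for which both $(i,Q)$ and $(i',Q)$ are free. For each such $Q$ the two pieces lie in one cluster, and equality of the labels gives $w_{i,Q}=f_{T,\beta(\alpha+\alpha')}\cdot w_{i',Q}$. Hence
$$\phi(u,u')=2L\,\Big(\mathbb E_{Q\in F}A_Q\big(f_{T,\beta(\alpha+\alpha')}\big)\Big)_{ii'}.\tag{16}$$

If $\alpha\ne\alpha'$, then $\beta(\alpha+\alpha')$ is uniform when $\beta$ is. By (9) and Lemma 6(b), the squared norm of the matrix in (16), averaged over $F$ and $\beta$, is then at most $n2^{-\kappa t}+n/m\le2n/m$. If $\alpha=\alpha'$, it is at most $n$. There are $N/(nm)$ pairs $(F,\beta)$, so
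$$\sum_{u,u'\text{ in one class}}\phi(u,u')^2\le4L^2\cdot\frac N{nm}\Big(m^2\cdot\frac{2n}m+mn\Big)=12L^2N .$$

All ports of a class are live. By the Cauchy–Schwarz inequality, the mean of $\phi$ over ordered pairs in a class is at least $(\varepsilon/2)^2$. Thus the squared sizes of the classes sum to at most $192L^2\varepsilon^{-4}N$.

A strong pair with equal labels either contains a bad port or lies in one class. Taking expectations and using (14), we obtain
$$\sum_{(u,u')\text{ strong}}p_{uu'}\le8N+192L^2\varepsilon^{-4}N .$$
By (13), $\operatorname{Tr}V^2=O(dN)$.

*Step 5: conclusion.* Discard the ports that are not live. By (i), Theorem 7 applies to the remaining signs. Since $\zeta(\delta x)\ge\delta x\log(1/\delta)-\delta x^2$,
$$H(S^n|Z=z)\ge\delta\log(1/\delta)\operatorname{Tr}V-O(\delta dN)\ge Nd\,\delta\log(1/\delta)\Big(\frac{N'}N-o(1)\Big).$$
By (10) and (12), $H(S^n|Z=z)\ge n\chi(\pi_z-\varepsilon)$ for large $t$. Averaging over $z$ completes the proof. ∎

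## 6. Inapproximability of the Capacity Region of a Classical-Quantum Degraded Broadcast Channel

We now apply Theorem 8 once for each additional receiver.

**Theorem 10** (Gap theorem). *Fix $\omega_0<1$, and let $c=\kappa/1100$ with $\kappa$ as in Theorem 5. Given a system $\mathcal E$, an integer $K\ge2$ and a rational $\varepsilon\in(0,1)$, one can compute a rational $K$-receiver c-q DBC $\mathscr W$ with all $C_j>0$. Its outputs are products of pure qubit states, its degrading maps are partial traces, and the following hold.*

*(a) If $\mathcal E$ is perfect, then $\big((1-\varepsilon)C_1,cC_2,\dots,cC_K\big)\in\mathcal C_{\mathscr W}$.*

*(b) If $\omega^*(\mathcal E)\le\omega_0$, then $\operatorname{gain}(\mathscr W)\le1+\varepsilon$.*

*Remark 6.1.* This theorem does not use Theorem 4, which enters only in passing from systems to Turing machines.

*Proof.* Put $\varepsilon'=\varepsilon/(2K^2)$. At stage $j$ we have an alphabet $\mathcal X_j$ and pure-state signals $S_1,\dots,S_j$ on it, with capacities $\chi_1,\dots,\chi_j$. At stage $1$, let $\mathcal X_1=\{0,1\}$ and let $S_1$ be the qubit $|x\rangle$.

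To pass to stage $j+1$, choose a positive rational $\varepsilon_j\le\varepsilon'$ with
$$\varepsilon_j\sum_{l\le j}1/\chi_l\le\varepsilon'.\tag{17}$$
Apply Theorem 8 with $\mathcal Y=\mathcal X_j$ and accuracy $\varepsilon_j$. This gives $\mathcal X_{j+1}$ and $S_{j+1}$. For $l\le j$, the new $S_l$ consists of $n_0$ uses of the old $S_l$ on the string $y(x)$. Since $y$ is onto and c-q capacity is additive, each $\chi_l$ is multiplied by $n_0$.

At stage $K$, give receiver $j$ its own copy $B_j$ of $S_jS_{j+1}\cdots S_K$. By (17), $\chi_l\le\varepsilon'\chi_j$ whenever $l>j$. Hence
$$\chi_j\le C_j\le(1+K\varepsilon')\chi_j.\tag{18}$$

(a) Let $n$ be a common multiple of the integers $n_1$ from all stages. Start with a string $U_1$ of independent uniform bits and apply Theorem 8(a) at each stage. We obtain independent variables $U_1,\dots,U_K$ and a function $X^n$ of them, with
$$I(U_1;S_1^n)=n\chi_1,\qquad I(U_j;S_j^n)\ge2cn\chi_j\quad(j\ge2).$$
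Treat $n$ channel uses as one, and draw an independent i.i.d. codebook for each $U_j$. Averaged over the other codebooks, the channel from $U_j$ to $S_j^n$ is memoryless. By the Holevo–Schumacher–Westmoreland random coding theorem [24, 25], receiver $j$ decodes with vanishing expected error at every rate below $I(U_j;S_j^n)/n$. Its measurement depends only on its own codebook. A union bound and (18) prove (a).

(b) We show by induction that, at stage $j$, arbitrary classical variables $M_1,\dots,M_j$ jointly distributed with an input $X^n$ satisfy
$$\sum_{l\le j}\frac{I(M_l;S_l^n|M_{l+1}\cdots M_j)}{\chi_l}\le\big(1+2(j-1)\varepsilon'\big)n.\tag{19}$$
This is clear for $j=1$.

At stage $j+1$, write $M_{>l}=M_{l+1}\cdots M_{j+1}$. Apply Theorem 8(b) to the law of $X^n$ given each value of $M_{j+1}$, and generate $Z$ from $(X^n,M_{j+1})$ accordingly. Let $\bar\pi$ be the expected fraction of symbols of $y(X^n)$ that are not deterministic given $(M_{j+1},Z)$. Then
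$$I(M_{j+1};S_{j+1}^n)\le n\chi_{j+1}-H(S_{j+1}^n|M_{j+1}Z)\le n\chi_{j+1}(1-\bar\pi+\varepsilon').$$
For $l\le j$, data processing gives
$$I(Z;S_l^n|M_{>l})\le I(Z;X^n|M_{j+1})\le\varepsilon_jnn_0,$$
and so
$$I(M_l;S_l^n|M_{>l})\le I(M_l;S_l^n|M_{>l}Z)+\varepsilon_jnn_0 .$$

Given $(M_{j+1},Z)$, the deterministic symbols of $y(X^n)$ produce fixed states and can be omitted. Apply (19) to the remaining symbols and average. By (17), the terms with $l\le j$ then contribute at most
$$\big(1+2(j-1)\varepsilon'\big)\bar\pi n+\varepsilon'n .$$
Adding the term $l=j+1$ proves (19) at stage $j+1$.

Now let $M_1,\dots,M_K$ be the messages of a code. They are independent, and separable states have nonnegative conditional entropy. Therefore
$$I(M_j;B_j^n)\le I(M_j;S_j^n|M_{j+1}\cdots M_K)+H(S_{j+1}^n\cdots S_K^n).$$
The last term is at most $nK\varepsilon'\chi_j$. By (18) and (19),
$$\sum_j\frac{I(M_j;B_j^n)}{C_j}\le(1+2K\varepsilon'+K^2\varepsilon')\,n\le(1+\varepsilon)\,n.\tag{20}$$
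Fano's inequality proves (b). ∎

Taking $\omega_0=0.9135$ fixes the universal constant $c$ of Section 3.

**Corollary 11** (Inapproximability). *Let $K\ge2$ and $1\le\alpha<1+c(K-1)$. No algorithm, given a rational $K$-receiver c-q DBC $\mathscr W$, always outputs a rational polytope $\mathcal R$ with*
$$\mathcal R\subseteq\mathcal C_{\mathscr W}\subseteq\alpha\mathcal R .$$
*Nor can any algorithm approximate $\operatorname{gain}(\mathscr W)$ within the factor $\alpha$. For every $\alpha>K$, algorithms for both tasks exist.*

*Proof.* Choose $\varepsilon$ with $\alpha(1+\varepsilon)<1-\varepsilon+c(K-1)$, and combine Theorems 4 and 10. The resulting channel has gain at least $1-\varepsilon+c(K-1)$ if the machine halts, and at most $1+\varepsilon$ otherwise. An approximation of the gain within the factor $\alpha$ would therefore decide the halting problem.

The capacities $C_j$ are computable. So a polytope $\mathcal R$ as in the statement would also separate the two cases, through the maximum of $\sum_jR_j/C_j$ over $\mathcal R$.

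For $\alpha>K$, output the time-sharing simplex built from accurate rational lower bounds on the $C_j$. The case $C_j=0$ is decidable, since it means that all states of $B_j$ coincide. ∎

The same argument applies to every inner or outer bound whose support function is computable. It covers, for example, the region (1) evaluated on a number of letters that is a computable function of the channel.

**Corollary 12** (Exponential strong converse). *Let $\mathscr W$ be the channel of Theorem 10, and suppose that $\omega^*(\mathcal E)\le\omega_0$. For every $\gamma>0$ there is $f>0$ such that every code of blocklength $n$ with $\sum_jR_j/C_j\ge1+\varepsilon+\gamma$ satisfies*
$$p_{\max}\ge1-e^{-nf}.$$

*Proof.* If $p_{\max}<1$, Lemma 3 and (20) give
$$\gamma\le\sum_j\frac{2\sqrt{\theta\dim B_j}+\theta}{C_j},\qquad\theta=-\tfrac1n\log(1-p_{\max}).$$
This bounds $\theta$ below by a positive constant independent of $n$. ∎

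## Appendix A. Proof of Lemma 9

For $b=(\lambda,\mu)$ and $b'=(\lambda',\mu')$, put
$$\Xi(b,b')=v(b)v(b')^{\mathsf T}-1_{\{\lambda=\lambda'\}}\operatorname{diag}(\mu\odot\mu').$$
Then $\|\Xi\|\le d$. We first find $\varphi$ such that
$$\Big\|\frac1{d^2}\sum_{j=1}^{d^2}\Xi(b_j,b_j')\Big\|\le80\ell\tag{21}$$
whenever no label occurs in two different pairs $(b_j,b_j')$.

Choose the entries of $\varphi$ independently and uniformly. The terms in (21) are then independent. For independent uniform sign vectors $x,x'$, a matrix $B$ with $\|B\|\le1$, and $0<\theta<1$, comparison with Gaussian vectors gives $\mathbb E\,e^{\theta x^{\mathsf T}Bx'}\le(1-\theta^2)^{-1/2}$.

If $\lambda=\lambda'$, then $\langle B,\Xi\rangle$ is a quadratic form with zero diagonal. Decoupling [26, Theorem 6.1.1] reduces it to the bilinear case at the cost of a factor $4$. In both cases $\mathbb E\,e^{\langle B,\Xi\rangle/8}\le e$. Hence
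$$\Pr\Big[\sum_j\langle B,\Xi(b_j,b_j')\rangle\ge40\ell d^2\Big]\le e^{d^2(1-5\ell)}.$$
There are at most $e^{2\ell d^2}$ sequences of pairs, and the unit sphere of $d\times d$ matrices has a $\frac12$-net of size at most $5^{d^2}$. A union bound shows that (21) holds with positive probability. A finite search finds such a $\varphi$.

Next let $\Delta$ be a nonnegative measure on pairs $(b,b')$, with total mass $\tau$. Let $a_\lambda$ be the mass of the pairs in which the label $\lambda$ occurs. Sample $d^2$ pairs independently from $\Delta/\tau$. Some label occurs in two of them with probability at most
$$\min\{1,d^4|a|^2/\tau^2\}\le d^2|a|/\tau .$$
By (21) and Jensen's inequality,
$$\Big\|\sum\Delta(b,b')\,\Xi(b,b')\Big\|\le80\ell\tau+d^3|a|.\tag{22}$$

Apply (22) to the law of $(b,b)$, for which $|a|\le d^{-3}$. This gives $\|\mathbb E\,v(b)v(b)^{\mathsf T}-\mathbb I\|\le81\ell$. Since $|\mathbb E\,v(b)|^2$ is at most the largest eigenvalue of $\mathbb E\,v(b)v(b)^{\mathsf T}$, the first claim follows.

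For the second claim, let $\Delta=P_{bb'}-P_b\otimes P_{b'}$. By Pinsker's inequality, $|\Delta|$ has total mass at most $\sqrt{2I}$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\sum_\lambda\Big(\sum_{\mu,b'}|\Delta((\lambda,\mu),b')|\Big)^2\le d^{-6}\,\mathbb E_b\big\|P_{b'|b}-P_{b'}\big\|_1^2\le2d^{-6}I,$$
and the same holds with $b$ and $b'$ exchanged. Applying (22) to the positive and negative parts of $\Delta$ gives $\|\sum\Delta\,\Xi\|\le84\ell\sqrt{2I}$.

The covariance matrix differs from $\sum\Delta\,\Xi$ by a diagonal matrix whose entries have modulus at most $\nu:=\sum_{\lambda=\lambda'}|\Delta|$. Clearly $\nu\le p+d^{-6}$. Factoring $\Delta$ as a difference of squares and using the Hellinger bound also gives
$$\nu^2\le\sum\big(\sqrt{P_{bb'}}-\sqrt{P_bP_{b'}}\big)^2\cdot\sum_{\lambda=\lambda'}\big(\sqrt{P_{bb'}}+\sqrt{P_bP_{b'}}\big)^2\le2I\,(p+d^{-6}).$$
The squared norm of the covariance matrix is at most $2(84\ell)^2\cdot2I+2d\nu^2$, which proves the lemma. ∎
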